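\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{myclaim}{Claim}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{The popular roommates problem\\ is polynomial on average above the Dirac threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the popular roommates problem, each vertex of an $n$-vertex graph ranks its neighbors strictly, and the task is to find a matching that loses no majority vote against another matching, if there is one. The problem is NP-complete even on complete graphs of even order. Bérczi-Kovács, Cseh, Kosztolányi and Mályusz solved it in polynomial time when $n$ is odd and the minimum degree is $n-O(1)$.

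We show that for uniformly random preferences the parity condition can be dropped and the degree bound can be almost halved. For every fixed $\eps>0$ we give a randomized algorithm that never errs and, on every graph of minimum degree at least $(1/2+\eps)n$, runs in average polynomial time in the sense of Levin. The same holds on Erd\H{o}s--R\'enyi graphs of any constant density. In these instances, with high probability, every popular matching is stable or strongly dominant, and the algorithm certifies this.
\end{abstract}

\section{Introduction}

A roommates instance is a graph $G=(V,E)$ on $n$ vertices in which each vertex ranks its neighbors strictly and ranks being unmatched last. An edge \emph{blocks} a matching $M$ if both of its ends prefer it to what they receive in~$M$. A matching without blocking edges is \emph{stable}, and Irving's algorithm~\cite{Irv85} finds one in polynomial time if one exists.

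Popularity replaces this local condition by a vote. A matching $M$ is \emph{popular} if, for every matching $M'$, at least as many vertices prefer $M$ to $M'$ as prefer $M'$ to~$M$. Every stable matching has this property~\cite{Gar75,Chu00}, but an instance can have a popular matching and no stable one. Deciding whether a popular matching exists is NP-complete~\cite{FKPZ19,GMSZ21}, even on complete graphs with even~$n$~\cite{CK21}.

On complete graphs with odd $n$, all popular matchings are stable~\cite{CK21}. Starting from this fact, Bérczi-Kovács, Cseh, Kosztolányi and Mályusz~\cite{BCKM21} obtained a polynomial algorithm for odd $n$ and minimum degree $n-c$, with $c$ constant. They ran it on dense random instances and asked for further tractable classes. They also pointed out that, in the worst case, a high minimum degree cannot help when $n$ is even. This leaves open whether dense instances with \emph{typical} preferences are hard.

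\subsection{Our contribution}

We prove that they are not, for either parity, once the minimum degree exceeds the Dirac threshold $n/2$ by a linear amount. Fix $0<\eps<1/2$. Let $\hat G$ be any graph on $V$ of minimum degree at least $(1/2+\eps)n$, called the \emph{host}, and let $p$ be a rational number of polynomial length with $n^{-1/6000}\le p\le1$. In the \emph{random instance} $\mathcal R(\hat G,p)$, each host edge is kept independently with probability $p$, and each vertex orders its neighbors independently and uniformly at random. For $p=1$ this is a worst-case dense graph with random preferences. For $\hat G=K_n$ it is the Erd\H{o}s--R\'enyi model.

\begin{theorem}\label{thm:main}
For every fixed $\eps$ there are a constant $c$ and a randomized algorithm, which receives an instance together with $\hat G$ and $p$, with the following properties.
\begin{enumerate}
\item On every instance it returns a popular matching or correctly reports that there is none.
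\item On $\mathcal R(\hat G,p)$, for every $0<\delta<1$, it stops within $(n/\delta)^c$ steps with probability at least $1-\delta$.
\end{enumerate}
The same holds for finding a popular matching of maximum size, one with a prescribed set of uncovered vertices, or one with prescribed forced and forbidden edges.
\end{theorem}

Property~2 is average polynomial time in the sense of Levin~\cite{Lev86,BT06}. It is stronger than polynomial time with high probability and weaker than polynomial expected time. The exponent in our proof is very large, so the result is of a theoretical nature.

We also determine what popular matchings look like in these instances. Strongly dominant matchings~\cite{Kav18,FKPZ19}, recalled in Section~\ref{sec:prel}, form a second class of popular matchings that can be found in polynomial time.

\begin{theorem}\label{thm:structure}
In $\mathcal R(\hat G,p)$, with probability $1-O(n^{-1/2})$, every popular matching is stable or strongly dominant. With probability $1-\exp(-\Omega(n^{0.012}))$, every popular matching is stable or perfect.
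\end{theorem}

For odd $n$, the second statement says that popularity and stability almost always coincide. This is an asymptotic counterpart of the experimental finding in~\cite{BCKM21} that few dense instances of odd order have a popular matching but no stable one.

Theorem~\ref{thm:structure} by itself would only give an algorithm that is usually right. The main work is to certify its conclusion in polynomial time and to solve the exceptional instances fast enough. To do so, we run the Gale--Shapley algorithm with a constant number of different truncations of the lists. We show that the dual certificate of any popular matching splits the union of the outcomes along very few edges, and that in random instances this union has few such splits. The analysis rests on a bound for the expected number of nearly perfect stable matchings that holds for every host (Claim~\ref{cl:count}).

\subsection{Literature review}

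Besides the cases above, the problem is polynomial on graphs of bounded treewidth~\cite{FKPZ19}. For general instances, Kavitha~\cite{Kav19} gave a simply exponential algorithm, whose running time is $O^*(6.463^n)$ by a recent bound of Kawarabayashi, Wada and Yoneda~\cite{KWY26}. We are not aware of an earlier average-case algorithm for the problem.

We use the dual certificates of Bérczi-Kovács and Kosztolányi~\cite{BK25}, which refine those of~\cite{Kav19}. In bipartite graphs, Kavitha~\cite{Kav18} showed by complementary slackness that a certificate has constant parity on each component of the graph of popular edges, and enumerated these parities. Claim~\ref{cl:ineq} is an approximate version of her argument that allows for odd sets. The description of stable matchings by 2-CNF formulas is classical~\cite{GI89,Fed92}. Combining a fast certificate with a rarely used exhaustive search is a standard scheme in average-case analysis~\cite{DF89,KV02}.

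Random stable roommates instances on complete graphs were analyzed by Pittel~\cite{Pit93}, whose representation of preferences by uniform scores we adopt. Chin and Michelen~\cite{CM26} proved that for large even $n$ a stable matching exists with probability at most $n^{-1/17}$. Thus Irving's algorithm rarely settles the popular roommates problem on these instances. They condition on a matching being stable and count the cycles along which it can be changed. We use the same viewpoint, together with the rotations of Irving and Leather~\cite{IL86}, to obtain an upper bound instead of a lower bound. For one-sided preferences, where popular matchings can be found in polynomial time, random instances were studied by Mahdian~\cite{Mah06}.

\section{Preliminaries}\label{sec:prel}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\eps$. Asymptotic estimates assume that $n\ge n_0$ for a suitable $n_0=n_0(\eps)$.

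For an edge $uv$, let $\vote_u(v,M)$ be $1$ if $u$ prefers $v$ to its situation in $M$, let it be $0$ if $v$ is its partner $M(u)$, and let it be $-1$ otherwise. Put $w_M(uv)=\vote_u(v,M)+\vote_v(u,M)\in\{0,\pm2\}$. The blocking edges are those of weight~$2$. We write $U$ for the set of vertices not covered by~$M$.

\begin{theorem}[Bérczi-Kovács and Kosztolányi {\cite[Theorems 1 and 5]{BK25}}]\label{thm:witness}
A matching $M$ is popular if and only if there are $\alpha\in\{0,\pm1\}^V$ and a family $\cK$ of disjoint vertex sets, each of odd size at least $3$, such that $\alpha\ge0$ on $U$,
\begin{align}
w_M(uv)&\le\alpha_u+\alpha_v+2\cdot\mathbf 1[u,v\in K\text{ for some }K\in\cK]\qquad\text{for all }uv\in E,\label{eq:W1}\\
\sum_{v\in V}\alpha_v&=-\sum_{K\in\cK}(|K|-1).\label{eq:W2}
\end{align}
\end{theorem}

The members of $\cK$ are called \emph{blossoms}. Sum~\eqref{eq:W1} over the edges of $M$, add the inequalities on $U$, and compare with~\eqref{eq:W2}. This shows that $\alpha=0$ on $U$, that each blossom $K$ spans $(|K|-1)/2$ edges of $M$, whose ends have $\alpha=-1$, and that $\alpha_u+\alpha_v=0$ for every other edge $uv\in M$. The remaining vertex $r$ of $K$ is its \emph{root}, and $K-r$ is a \emph{petal}. If $\alpha_r=0$, then no edge inside $K$ blocks, so we may discard $K$ and set $\alpha=0$ on it. A \emph{witness} is a pair $(\alpha,\cK)$ as in the theorem in which all roots have $\alpha=\pm1$.

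Given a witness, let $C_0=\{v:\alpha_v=0\}$ and let $C$ be the union of $C_0$ and all petals. Let $A=\{v:\alpha_v=1\}$ and $B=V\setminus(A\cup C)$. Then $M$ matches $A$ perfectly to $B$, and the roots lie in $A\cup B$. The \emph{frame} of the witness consists of $C_0$, the blossoms and their roots. Its \emph{blocks} are $C_0$, the blossoms, and the set $R$ of all other vertices. Two vertices are \emph{separated} unless both lie in $C_0$ or both lie in the same blossom. From~\eqref{eq:W1} we read off two rules.
\begin{itemize}
\item[(S1)] Let $uv\in E$, where $u\in B\cup C$ and $u,v$ are separated. Then $w_M(uv)\le0$ if $v\in A$, and $w_M(uv)=-2$ if $v\notin A$.
\item[(S2)] An edge at $u\in C$ can block $M$ only if it leads to the root of a blossom containing~$u$.
\end{itemize}

\textbf{The bidirected instance.} Following~\cite{Kav18}, let $G'$ have two parallel edges $u^+v^-$ and $u^-v^+$ for each $uv\in E$. A vertex prefers the edges of which it is the plus end to those of which it is the minus end, and follows its original list within each group. A perfect matching of $G'[S]$ is a perfect matching $M$ of $G[S]$ together with signs $\alpha\in\{\pm1\}^S$ that are opposite on partners. It is stable exactly when $w_M(uv)\le\alpha_u+\alpha_v$ for all edges of $G[S]$. The perfect matchings of $G$ that arise from stable perfect matchings of $G'$ are the perfect \emph{strongly dominant} matchings.

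A matching is \emph{internally stable} if no edge between two covered vertices blocks it. Its \emph{defect} is the number of uncovered vertices. Let $\df(\Gamma)$ be the least defect of an internally stable matching in an instance~$\Gamma$. We use three known results on simple graphs.
\begin{itemize}
\item[(F1)] One can decide in polynomial time whether a stable matching exists and find all \emph{stable edges}, that is, edges of stable matchings. All stable matchings cover the same vertices. If a stable matching $M$ avoids a stable edge $e$, then exactly one end of $e$ prefers $e$ to its edge in~$M$ \cite{Irv85}, \cite[Chapter 4]{GI89}.
\item[(F2)] The number $\df(\Gamma)$ can be computed in polynomial time \cite{Tan90}, \cite[Section 4.3]{Man13}.
\item[(F3)] Given a graph and an integer $k$, one can find in polynomial time a set of $k$ vertices whose cut is within a factor $O(\log^2n)$ of the smallest cut of such a set~\cite{FK02}.
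\end{itemize}
In (F3), general $k$ reduces to bisection by adding two large cliques whose sizes differ by $|n-2k|$. Bounded edge multiplicities only affect the constant.

To apply (F1) and (F2) to a subgraph $\Gamma$ of $G'$, we use a gadget from~\cite{CK18}. Replace each vertex $v$ by a path $v^+,v^0,v^-$, where $v^\pm$ inherits the edges in which $v$ has that sign. The vertex $v^0$ is the last choice of $v^+$ and the first choice of $v^-$, and it prefers~$v^+$. Call the resulting simple instance~$\Gamma^*$. For every $S$, the perfect stable matchings of $\Gamma[S]$ correspond to those of $\Gamma[S]^*$, with the same votes. Hence
\begin{equation}\label{eq:star}
\df(\Gamma^*)\le3\df(\Gamma)\qquad\text{and}\qquad\df(\Gamma)\le3\df(\Gamma^*).
\end{equation}
For the second inequality, discard each path containing an uncovered vertex, together with the at most two paths matched to it.

\textbf{Scores.} We describe the lists by scores $\xi_{uv}\in[0,1]$, where $u$ prefers neighbors with smaller scores, and we put $\xi_{uv}=\infty$ for $uv\notin E$. In $\mathcal R(\hat G,p)$ the scores of kept edges are independent and uniform. To \emph{expose} a pair $\{u,v\}$ is to reveal $(\xi_{uv},\xi_{vu})$. Distinct pairs are independent. For a matching $M$ we write $\theta_v=\xi_{v,M(v)}$, with $\theta_v=2$ for $v\in U$. We fix the parameters
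\[
\ell=500,\qquad\kappa=\frac1{2\ell},\qquad t_i=n^{i\kappa-1}\ \ (1\le i\le2\ell),\qquad s=n^{13\kappa},\qquad\tau=t_{14}.
\]
A vertex set is \emph{small} if it has at most $n^{1-2\kappa}$ elements.

\textbf{Structure of the paper.} Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:proofs} proves that it is correct and uses no probability. Section~\ref{sec:random} contains the probabilistic analysis and the proofs of Theorems~\ref{thm:main} and~\ref{thm:structure}. Open questions are collected in Section~\ref{sec:concl}.

\section{Our algorithm}\label{sec:alg}

We will see that the popular matchings with a given frame can be described in polynomial time. The task is therefore to produce a short list of candidate frames. We run four polynomial-time tests. If all are passed, a very short list suffices. Otherwise we use a longer list that is valid for every instance.

The input is ordinal, so the algorithm generates its own scores. Each vertex draws one uniform number per neighbor and assigns these numbers to its list in increasing order. On $\mathcal R(\hat G,p)$ this produces independent uniform scores. The algorithm only needs to know how many numbers of each vertex lie below each~$t_i$. Generating binary digits on demand determines this in expected polynomial time. No other step is randomized.

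\textbf{The proposal graph.} For $i=1,\dots,\ell$ we run the Gale--Shapley algorithm~\cite{GS62} with every vertex acting both as a proposer and as a receiver. A vertex $u$ proposes only to vertices $v$ with $\xi_{uv}\le t_i$, and $v$ rejects $u$ at once if $\xi_{vu}>t_{2\ell+1-i}$. Let $\mu_i$ be the set of arcs $(u,v)$ such that $v$ holds the proposal of $u$ at the end. Put $q_i=n-|\mu_i|$ and $q=\sum_iq_i$. The \emph{proposal graph} $H$ is the undirected multigraph with one edge for each arc of each~$\mu_i$.

Let $e(S)$ and $d(S)$ count the edges of $H$ inside $S$ and leaving $S$, and put $\varphi(S)=\ell|S|-e(S)$. All degrees in $H$ are at most $2\ell$, and their sum is $2\ell n-2q$. Therefore
\begin{equation}\label{eq:phi}
d(S)/2\le\varphi(S)\le d(S)/2+q.
\end{equation}
A \emph{knot} is a set $S$ such that $H[S]$ is connected, $e(S)\ge2\ell$ and $\varphi(S)\le\ell$. By~\eqref{eq:phi}, a knot becomes a component when at most $2\ell$ edges are deleted, so all knots can be listed in polynomial time. Let $W$ be the union of a maximal family of disjoint small knots, and put
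\[
h=q+|W|+\lceil n^{2\kappa}\rceil.
\]
Every small knot meets $W$, so a family of disjoint knots has at most $h-q$ members.

\textbf{The four tests.}
\begin{enumerate}
\item Check that $n\ge n_0$, that $\hat G$ and $p$ satisfy the assumptions of the model, that $G\subseteq\hat G$, and that $h\le n^{12\kappa}$. For every integer $k$ with $s\le k\le n^{1-2\kappa}$, check that the cut of $H$ returned by (F3) has at least $s/2$ edges.

\item For $a,b\in\{n^{-j/20}:0\le j\le19\}$, let $T^{a,b}$ be the $0/1$ matrix with a one in position $(u,v)$ exactly when $\xi_{uv}\le a$ and $\xi_{vu}\le b$. Let $\hat T$ be the adjacency matrix of~$\hat G$. If $ab<1/n$, check that $T^{a,b}$ has at most $2n^{0.95}$ ones. If $ab>1/n$, check the spectral norm bound
\begin{equation}\label{eq:spec}
\|T^{a,b}-pab\,\hat T\|\le pab\,n^{0.99}.
\end{equation}
The norm is computed approximately. The check must fail if~\eqref{eq:spec} is false, and succeed if the norm is at most half of the bound.

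\item For $v\in V$, obtain $G_v$ from $G-v$ by deleting all edges $uu'$ with $\xi_{uv}\le\tau<\xi_{uu'}$. Obtain $G'_v$ from $G'-v$ by deleting all edges whose minus end $u$ has $\xi_{vu}\le\tau$. Check that $\df(G_v)>2s$ and $\df((G'_v)^*)>6s$ for all~$v$.

\item Call an edge of $G$ a \emph{link} if at least one of its two scores is at most $\tau$, and \emph{short} if both are. A short edge is \emph{entangled} if it lies in a triangle of links or is joined by a link to a disjoint short edge. Check that the number $z$ of entangled edges is at most $n^{12\kappa}$.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A roommates instance $G$, a host $\hat G$ and a number $p$.}
\KwOut{A popular matching of $G$, or `NO'.}
generate scores, compute $H$ and $h$, and run the four tests\;
\eIf{all tests are passed}{$\mathcal F:=$ the frame with $C_0=V$ and all frames with $|C|\le2z$\;}{$\mathcal F:=$ the list of $n^{O(h)}$ frames from Claim~\ref{cl:fallback}\;}
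\For{each frame in $\mathcal F$}{
\If{its formula from Claim~\ref{cl:frame} is satisfiable}{\Return{the matching encoded by a satisfying assignment}\;}}
\Return{`NO'}\;
\caption{Finding a popular matching}\label{alg:main}
\end{algorithm}

\section{Proof of correctness}\label{sec:proofs}

In this section the instance and its scores are arbitrary. We first show how to process one frame. We then show that, in both branches of Algorithm~\ref{alg:main}, every popular matching has a witness whose frame lies in~$\mathcal F$.

\subsection{Processing a frame}

\begin{myclaim}\label{cl:frame}
Given a candidate frame, one can construct in polynomial time a 2-CNF formula whose satisfying assignments encode exactly the popular matchings that have a witness with this frame. These matchings all cover the same vertices. Forced and forbidden edges can be added to the formula.
\end{myclaim}

\begin{proof}
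By~\eqref{eq:W1}, such a matching and its signs consist of a stable matching of $G[C_0]$, a perfect stable matching of each petal, and a perfect stable matching of $G'[V\setminus C]$. If one of these does not exist, we output an unsatisfiable formula. Otherwise (F1) gives the covered vertices and the stable edges of each part.

Let each covered vertex select one of its stable edges in its part. We encode the selection by variables stating that $u$ selects $e$ or a better edge, with the obvious implications between them. For each stable edge $e=uv$, and in both directions, we require that $u$ selects an edge better than $e$ if and only if $v$ selects an edge worse than~$e$. Stable matchings satisfy this by (F1). Conversely, it forces $v$ to select $e$ whenever $u$ does. So the selections form a matching $M$ and determine a vector $\alpha$ that satisfies~\eqref{eq:W2} and vanishes on~$U$.

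It remains to impose~\eqref{eq:W1}. For an edge $uv$ it reads $g_u+g_v\le\gamma$, where $\gamma\in\{0,2\}$ is fixed by the frame, $g_u=\vote_u(v,M)-\alpha_u$, and $g_v$ is defined symmetrically. The value $g_u$ does not decrease as the selection of $u$ gets worse. In $G'$ it runs through a subsequence of $-2,-1,0,0,1,2$, with repetitions. Thus each statement $g_u<i$ is a literal or a constant, and~\eqref{eq:W1} is the conjunction of the clauses $(g_u<i)\vee(g_v<j)$ over $i,j\in\{-2,\dots,2\}$ with $i+j>\gamma$.

An edge $e$ at $u$ is forbidden by the clause saying that $u$ selects a better or a worse edge. In $G'$ we do this for both copies. An edge at a covered vertex is forced by forbidding all other edges there, and an edge at an uncovered vertex cannot be used.
\end{proof}

\subsection{The long list of frames}

\begin{myclaim}\label{cl:ineq}
Every witness of a popular matching $M$ satisfies
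\[
2\ell|U|+d(C_0)+2\sum_{K\in\cK}(\varphi(K)-\ell)\le4q.
\]
\end{myclaim}

\begin{proof}
Fix $i$. For $(u,v)\in\mu_i$ put $f(u)=\vote_u(v,M)$ and $g(v)=\vote_v(u,M)$. Set $f=1$ on vertices without an outgoing arc and $g=1$ on vertices without an incoming arc. Then $f=g=1$ on~$U$.

We claim that $f(u)+g(v)\ge0$ whenever $v=M(u)$. If $(u,v)\in\mu_i$, both terms vanish. Otherwise both are nonzero. If both were $-1$, then $u$ would have proposed to $v$, and $v$ would finally hold a proposal that it likes less, which is impossible. Hence the total weight of $\mu_i$ under $w_M$ is $\sum_v(f(v)+g(v))-2q_i\ge2|U|-2q_i$. The total weight of $H$ is therefore at least $2\ell|U|-2q$.

Now sum~\eqref{eq:W1} over the edges of $H$. For an edge leaving $C_0$ the right side is odd and the left side is even, so there is a slack of at least~$1$. The total weight of $H$ is thus at most
\[
2\ell\sum_v\alpha_v+2q+2\sum_Ke(K)-d(C_0)=2q-d(C_0)-2\sum_K(\varphi(K)-\ell),
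\]
where we used~\eqref{eq:W2}. Comparing the two bounds gives the claim.
\end{proof}

\begin{myclaim}\label{cl:fallback}
For every witness, $|U|\le3\ell^2h$, and at most $3\ell^2h$ edges of $H$ join different blocks. A list containing the frames of all witnesses can be computed in time $n^{O(h)}$.
\end{myclaim}

\begin{proof}
The function $\varphi$ is nonnegative and additive over the components of an induced subgraph. We first show that a blossom $K$ with $\varphi(K)\le\ell$ contains a knot. Any component of $H[K]$ with at least three vertices is a knot. If there is none, then some component is a single vertex, because $|K|$ is odd. This component has $\varphi=\ell$. Any other component then has $\varphi=0$ and is a knot.

So at most $h-q$ blossoms have $\varphi(K)\le\ell$. By Claim~\ref{cl:ineq}, there are at most $2q+\ell(h-q)$ other blossoms, and hence $|\cK|\le(\ell+1)h$. Using Claim~\ref{cl:ineq} again, together with~\eqref{eq:phi}, we get
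\[
2\ell|U|+d(C_0)+\sum_Kd(K)\le4q+2\ell|\cK|\le3\ell^2h.
\]
This proves the first sentence.

Since $\varphi(V)=q$, at most $q$ components of $H$ have $\varphi>0$. The others are knots, so $H$ has at most $h$ components. To list the frames, delete at most $3\ell^2h$ edges of $H$ in all possible ways. Then label each of the $O(h)$ resulting components with $C_0$, with $R$, or with the root of its blossom, and keep the labelings that define frames.
\end{proof}

\subsection{First and second test}

\begin{myclaim}\label{cl:giant}
If the first two tests are passed, then every witness has a block $D$ with $|V\setminus D|<s$.
\end{myclaim}

\begin{proof}
Let $X,Y\subseteq V$, and let $P$ be either $X\times Y$ or the set of separated pairs in $X\times Y$. We will use the following consequence of~\eqref{eq:spec}.
\begin{itemize}
\item[$(\ast)$] If $ab>1/n$ and $T^{a,b}$ has at most $n$ ones in $P$, then $P$ contains $O(n^{1.99})$ pairs that are adjacent in the host.
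\end{itemize}
Indeed, the indicator matrix of the separated pairs is $\mathbf 1_X\mathbf 1_Y^\top-\sum_S\mathbf 1_{X\cap S}\mathbf 1_{Y\cap S}^\top$, where $S$ runs over $C_0$ and the blossoms. These sets are disjoint. So for either choice of $P$, the entries of $T^{a,b}-pab\,\hat T$ in $P$ have a sum of absolute value at most $2n\cdot pab\,n^{0.99}$. Finally, $n/(pab)\le n^{1.99}$ because $ab\ge n^{-0.95}$.

In this proof, \emph{almost all} means all but $O(n^{0.99})$.

\emph{Step 1: almost all $v\in A$ have $\theta_v>n^{-0.1}$.} Let $X=\{u\in B:\theta_u>n^{-0.95}\}$, $Y=V\setminus A$ and $(a,b)=(n^{-0.95},1)$. By (S1), $T^{a,b}$ vanishes on the separated pairs of $X\times Y$. Since $|A|\le n/2$, each vertex has at least $\eps n$ host neighbors in~$Y$. A vertex of $X$ is separated from at least half of them, unless it is the root of one of the $O(1)$ blossoms larger than $\eps n/2$. So $(\ast)$ gives $|X|=O(n^{0.99})$. The statement follows from the bound on the number of ones for $(a,b)=(n^{-0.95},n^{-0.1})$.

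\emph{Step 2: almost all $u\in C$ have $\theta_u>n^{-0.65}$.} Let $Y=\{v:\theta_v>n^{-0.55}\}$. By the second test, all but $2n^{0.95}$ vertices outside $Y$ are matched into~$Y$. Hence $|Y|\ge n/2-n^{0.95}$, and each vertex has at least $\eps n/2$ host neighbors in~$Y$. Let $X=\{u\in C:\theta_u>n^{-0.4}\}$ and $(a,b)=(n^{-0.4},n^{-0.55})$. The ones of $T^{a,b}$ in $X\times Y$ are blocking edges, so by (S2) there are at most $n$ of them. Now $(\ast)$ gives $|X|=O(n^{0.99})$. Partners of vertices of $C$ lie in $C$, so the statement follows from the bound on the number of ones for $(a,b)=(n^{-0.65},n^{-0.4})$.

\emph{Step 3: one block contains almost all vertices.} Let $X=\{u\in C:\theta_u>n^{-0.65}\}$, $Y=V\setminus\{v\in A:\theta_v\le n^{-0.1}\}$ and $(a,b)=(n^{-0.65},n^{-0.1})$. By (S1), $T^{a,b}$ vanishes on the separated pairs of $X\times Y$. By $(\ast)$ and the first two steps, $C\times V$ contains $O(n^{1.99})$ separated pairs that are adjacent in the host.

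Suppose that $C_0$ or some blossom has more than $n/2$ vertices, and call it~$D$. Each vertex outside $D$ has at least $\eps n-1$ host neighbors in $D\cap C$ and is separated from them. So $|V\setminus D|=O(n^{0.99})$. Otherwise, each vertex of $C$ is separated from at least $\eps n$ host neighbors. Then $D=R$ satisfies $|V\setminus D|\le2|C|=O(n^{0.99})$.

In both cases $V\setminus D$ is small, and $d(V\setminus D)=O(n^{12\kappa})$ by Claim~\ref{cl:fallback}. By the first test and (F3), every small set with at least $s$ vertices has a cut of size $\Omega(n^{13\kappa}/\log^2n)$. Hence $|V\setminus D|<s$.
\end{proof}

\subsection{Third test}

\begin{myclaim}\label{cl:third}
Assume that the first three tests are passed and that $M$ is popular but not stable. Then, for every witness, $\theta_v\le\tau$ for all $v\in B\cup C$. In particular, $M$ is perfect.
\end{myclaim}

\begin{proof}
Let $D$ be the block from Claim~\ref{cl:giant}, and suppose that $D\ne R$. We first show that some $v\notin D$ lies in $B\cup C$. Otherwise $B\cup C\subseteq D$. If $D=C_0$, this gives $A=B=\emptyset$ and $V=C_0$. If $D$ is a blossom with root $r$, it gives $B=\{r\}$ and $V\setminus D=A=\{M(r)\}$. In both cases the right side of~\eqref{eq:W1} is $0$ for every edge, so $M$ would be stable.

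By (S1), all edges between this $v$ and $D\cap C$ have weight $-2$. So each $u\in D\cap C$ with $\xi_{uv}\le\tau$ has $\theta_u\le\tau$. The edges of $M$ inside $D\cap C$ thus belong to $G_v$, and by (S2) they form an internally stable matching. Its defect is at most $s+1+|U|\le2s$, which contradicts the third test. Hence $D=R$ and $|C|<s$.

Now let $v\in B\cup C$ have $\theta_v>\tau$. By (S1), a vertex $u\in B$ with $\xi_{vu}\le\tau$ must be the root of a blossom containing $v$, so there is at most one such~$u$. Take the stable matching of $G'[A\cup B]$ given by the witness, and remove its edges at $u$ and $v$, if any. The result is an internally stable matching of $G'_v$ of defect at most $s+4\le2s$. By~\eqref{eq:star}, this contradicts the third test.
\end{proof}

\subsection{Fourth test}

\begin{myclaim}\label{cl:fourth}
Under the assumptions of Claim~\ref{cl:third}, $M$ has a witness with $|C|\le2z$.
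\end{myclaim}

\begin{proof}
Take a witness with $|C|$ minimal. By Claim~\ref{cl:third}, $M$ matches $C$ perfectly along short edges. Moreover, every edge of nonnegative weight inside $B\cup C$ is a link, and so is every blocking edge with an end in~$C$. It suffices to show that all edges of $M$ inside $C$ are entangled.

Suppose that $uv$ is not. Then all edges from $u$ or $v$ to the rest of $C$ have weight $-2$. If $uv$ lies in a blossom with root $r$, then $ur$ and $vr$ are not both links. In that case we name the ends so that $vr$ is not a link. If $vr$ is an edge, this implies $w_M(vr)\le\alpha_r-1$.

Set $\alpha_u=1$ and $\alpha_v=-1$. If $u$ and $v$ lie in a blossom, remove them from it, and discard the blossom if only its root remains. This preserves~\eqref{eq:W2}. Inequality~\eqref{eq:W1} holds for $uv$ and for all edges of weight $-2$. For $x\in A\cup B$ other than $r$, the edges $ux$ and $vx$ have weight at most $\alpha_x-1$ by (S1), which suffices. The edge $vr$ was treated above, and for $ur$ the right side of~\eqref{eq:W1} has not changed. We have found a witness with smaller $C$, a contradiction.
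\end{proof}

A stable matching has the witness $\alpha=0$, $\cK=\emptyset$, whose frame has $C_0=V$. By Claims~\ref{cl:fallback} and~\ref{cl:fourth}, in either branch the formulas for $\mathcal F$ describe exactly the popular matchings of~$G$. A frame is determined by $C$ and by the root, if any, assigned to each vertex of~$C$. So the short list has $n^{O(z+1)}$ members.

\section{Analysis on random instances}\label{sec:random}

From now on the instance is $\mathcal R(\hat G,p)$. Put $L=n^{\kappa/3}$, so that $pL\ge\sqrt L$.

\subsection{Counting nearly perfect stable matchings}

We will repeatedly show that no internally stable matching is compatible with the scores at a few additional vertices. This calls for a union bound over two kinds of objects, which we call \emph{configurations}.

A configuration of \emph{type I} is a set $\mu$ of arcs along edges of $G$ with all in-degrees and out-degrees at most~$1$. For $(u,v)\in\mu$ we write $x_u=\xi_{uv}$ and $y_v=\xi_{vu}$. We require that $\mu$ is \emph{stable}: no tail $u$ and head $v$ satisfy $\xi_{uv}<x_u$ and $\xi_{vu}<y_v$. We also require that $\mu$ is \emph{ordered}: $x_v\le y_v$ whenever $v$ is both a tail and a head. The defect of $\mu$ is $n-|\mu|$. It is \emph{typical} if fewer than $\eps n/2$ of its arcs $(u,v)$ have $x_uy_v\le1/(nL)$.

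A configuration of \emph{type II} is an internally stable matching of~$G'$. It is \emph{typical} if at most $n^{12\kappa}$ of its edges have both scores at most $2L/n$.

A subset of a typical configuration is again a typical configuration. Whether a given set is one depends only on the pairs among the vertices that it touches.

Let $\mathcal A_1$ be the event that at least $\eps n/4$ edges have $\xi_{uv}\xi_{vu}\le1/(nL)$. Let $\mathcal A_2$ be the event that more than $n^{12\kappa}$ edges have both scores at most $2L/n$. The expected numbers of such edges are $O(n\log n/L)$ and $O(L^2)$. A sum of independent indicators with mean $\lambda$ reaches $k$ with probability at most $(e\lambda/k)^k$, so
\begin{equation}\label{eq:atypical}
\Pr[\mathcal A_1]\le n^{-\Omega(n)},\qquad\Pr[\mathcal A_2]\le\exp(-n^{12\kappa}).
\end{equation}
Outside $\mathcal A_1$ all configurations of type I are typical, and outside $\mathcal A_2$ so are all of type II.

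Consider a configuration of defect at most $\eps n/2$. For type I, let $\bar x$ and $\bar y$ be the $\lceil(1-\eps)n/2\rceil$-th largest of the values $x_u$ and of the values $y_v$, respectively. The degree condition gives the following.
\begin{itemize}
\item[(N)] For type I, every vertex has at least $\eps n/2$ host neighbors among the tails with $x_u\ge\bar x$, and as many among the heads with $y_v\ge\bar y$. For type II, every vertex has at least $\eps n/2$ host neighbors among the minus ends.
\end{itemize}
For type I, more than $\eps n/2$ arcs $(u,v)$ have both $x_u\le\bar x$ and $y_v\le\bar y$. So if the configuration is typical, then
\begin{equation}\label{eq:xy}
\bar x\bar y>1/(nL).
\end{equation}

\begin{myclaim}\label{cl:count}
Let $\Lambda=n^{2\kappa}$ for type I and $\Lambda=n^{12\kappa}$ for type II. For $k\le\eps n/4$, the expected number $N(k)$ of typical configurations of the given type and of defect at most $k$ is at most $n^{O(k+\Lambda)}$.
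\end{myclaim}

\begin{proof}
We show that for all $k\le\eps n/2$,
\begin{equation}\label{eq:rec}
N(k)\le n^{O(k+\Lambda)}+e^{-\Omega(pL)}N(k+2).
\end{equation}
The claim follows by applying this $\lfloor\eps n/8\rfloor$ times and then using the trivial bound $(2n)^n$.

For type I, an \emph{outlier} is a tail $u$ with $x_u\bar y>L/n$ or a head $v$ with $y_v\bar x>L/n$. For type II, it is a minus end $u$ with $\theta_u>L/n$.

\emph{Step 1: configurations with an outlier.} Fix a vertex $u$, a candidate configuration $\mu'$ that avoids $u$, and one of the at most $n^2$ ways to extend $\mu'$ to a candidate $\mu$ in which $u$ can be an outlier. Expose all pairs that avoid $u$ and the at most two pairs that $\mu$ uses at~$u$. This determines whether $\mu'$ is a typical configuration and whether $u$ is an outlier of~$\mu$. If it is an outlier, then by (N) at least $\eps n/2-2$ unexposed pairs block $\mu$ independently, each with probability at least $pL/n$. The defect of $\mu'$ exceeds that of $\mu$ by at most~$2$. So configurations with an outlier contribute at most $n^3e^{-\Omega(pL)}N(k+2)$, which gives the second term of~\eqref{eq:rec}.

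\emph{Step 2: signatures.} Regard a configuration as a perfect stable matching between its set $X$ of tails and its set $Y$ of heads. For type II, take both $X$ and $Y$ to be the set of covered vertices, and replace every edge of $G'$ by two opposite arcs. The \emph{pointer} of a head $v$ is its best arc $(u,v)$ among those that the tail $u\in X$ strictly prefers to its own arc, if there is one. In this case we map $v$ to the head $\mu(u)$ of the arc of~$u$. From each cycle of this partial map on $Y$, choose the first vertex in a fixed order. The arcs of $\mu$ entering the chosen vertices form the \emph{signature} of~$\mu$.

A configuration is determined by $X$, $Y$ and its signature. To see this, let $\mu\ne\mu'$ have the same $X$ and $Y$. By symmetry, assume that the set $S$ of heads that strictly prefer $\mu$ is nonempty. Let $S'$ be the set of tails that strictly prefer~$\mu'$. By stability, $\mu$ matches $S$ into $S'$ and $\mu'$ matches $S'$ into~$S$. So both match $S$ onto~$S'$. Consequently each $v\in S$ has a pointer $(u,v)$ with respect to $\mu$, which it likes at least as much as its arc in~$\mu'$. As $\mu'$ is stable, $u$ likes its arc in $\mu'$ at least as much as this pointer. Hence $u\in S'$ and $\mu(u)\in S$. It follows that $S$ contains a cycle, so the signature of $\mu$ contains an arc outside~$\mu'$.

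Thus every instance has at most $n^{O(k+j)}$ configurations of defect at most $k$ whose map has at most $j$ cycles.

Now fix a candidate $\mu$ of defect at most $\eps n/2$. Condition on the values of the pairs that it uses, and assume that they make $\mu$ typical, free of outliers and, for type I, ordered. Condition also on the stability of~$\mu$. We will show that the conditional expected number of cycles is $O(\Lambda)$. By Markov's inequality, there are then $O(\Lambda)$ cycles with conditional probability at least $1/2$. Summing over $\mu$, the expected number of typical configurations without outliers is at most twice the expected number of configurations with $O(\Lambda)$ cycles. This gives the first term of~\eqref{eq:rec}.

\emph{Step 3: the distribution of the pointers.} Call a pair \emph{free} if $\mu$ does not use it. The free pairs are still independent, and each is conditioned only on not blocking. Put $\pi=8L^3/n$. We will declare some arcs on free pairs \emph{eligible}, depending only on the value of the pair. Let $\cE_{uv}$ be the event that there is an eligible arc from $u$ to~$v$. We need two properties under the conditioning.
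\begin{itemize}
\item[(a)] $\Pr[\cE_{uv}]\le\pi$ and $\Pr[\cE_{uv}\cap\cE_{vu}]\le\pi^2$.
\item[(b)] The expected number of heads whose pointer exists and is not their best eligible arc is $O(\Lambda)$.
\end{itemize}

For type I, the absence of outliers and~\eqref{eq:xy} give $x_uy_v\le L^3/n$ for all tails $u$ and heads~$v$. So before conditioning, a free pair blocks with probability at most $1/2$. Let $\Delta=2L/(n\bar x)$, and call $(u,v)$ eligible if $\xi_{uv}<x_u$ and $\xi_{vu}\le\Delta$. Before conditioning, this has probability at most $x_u\Delta\le2L^3/n$. If both $(u,v)$ and $(v,u)$ were eligible, then $\xi_{uv}<x_u$ and $\xi_{vu}<x_v\le y_v$, against stability. This proves~(a).

A pair used by $\mu$ carries no pointer, because $\mu$ is ordered. So (b) is immediate if $\Delta\ge1$. Otherwise fix a head~$v$. By (N), at least $\eps n/2-2$ free host edges $uv$ have $x_u\ge\bar x$. For each of them, consider the event that $\xi_{uv}<\bar x$ and $\Delta/2<\xi_{vu}\le\Delta$. It makes $(u,v)$ eligible. It also prevents the pair from blocking, since $\Delta/2\ge y_v$, and $y_v\ge x_v$ if $v$ is a tail. Its conditional probability is therefore at least $pL/n$. So $v$ has an eligible arc with probability $1-e^{-\Omega(pL)}$, and then its best eligible arc is its pointer. This proves~(b).

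For type II, call an edge of $G'$ \emph{cheap} if its minus end gives it a score of at most $2L/n$. Since there are no outliers, a covered vertex can prefer an edge of which it is the minus end to its own edge only if this score is below $L/n$. Again, a free pair blocks with probability at most $1/2$ before conditioning. Call an arc from $u$ to $v$ on a free pair eligible if its edge is cheap and $u$ strictly prefers it to its own edge. Before conditioning, $\cE_{uv}$ has probability at most $4L/n$. By stability, $\cE_{uv}$ and $\cE_{vu}$ cannot hold through the same edge of~$G'$. So together they force both scores to be at most $2L/n$. This proves~(a).

Fix a head $v$. By (N), at least $\eps n/2-1$ free host edges $uv$ lead to a minus end $u$ of~$\mu$. The event that $L/n<\xi_{vu}\le2L/n$ and $\xi_{uv}>L/n$ prevents blocking and makes the arc from $u$ to $v$ along $u^+v^-$ eligible. Its conditional probability is at least $pL/(2n)$. So it occurs for some $u$ with probability $1-e^{-\Omega(pL)}$. In that case the pointer of $v$ is cheap. If $v$ is its minus end, this holds because $v$ likes it at least as much as $u^+v^-$. Otherwise it holds because the minus end prefers it to its own edge. A cheap pointer is either the best eligible arc of $v$ or is parallel to the edge of $\mu$ at~$v$. In the latter case both scores of that edge are at most $2L/n$. As $\mu$ is typical, this happens for $O(\Lambda)$ heads, which proves~(b).

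\emph{Step 4: the number of cycles.} Modify the map by letting each head use its best eligible arc, if it has one. By (b), this destroys $O(\Lambda)$ cycles in expectation. Call a cycle of the modified map \emph{special} if it uses a pair for which both $\cE_{uv}$ and $\cE_{vu}$ hold. By (a), the expected number of special cycles is at most $n^2\pi^2=O(n^{2\kappa})$.

For the other cycles, fix an arc $(u_0,v_0)\in\mu$ and follow the map from~$v_0$. On reaching a new head $v$, reveal for every $u$ whether $\cE_{uv}$ holds, and expose the pair if it does. The walk returns from $v$ to $v_0$ only if $\cE_{u_0v}$ holds. When $v$ is first reached, there are three possibilities for the pair $\{u_0,v\}$: nothing has been revealed, or it is only known that $\cE_{vu_0}$ fails, or $\cE_{vu_0}$ holds. In the last case a return closes a special cycle. In the first two cases $\cE_{u_0v}$ has probability at most $\pi/(1-\pi)\le2\pi$. Hence, for each $j$, the vertex $v_0$ lies on a non-special cycle of length $j$ with probability at most $2\pi$. The expected number of non-special cycles is at most $\sum_{j\le n}2n\pi/j=O(n^\kappa\log n)$. In total, the original map has $O(\Lambda)$ cycles in expectation, as required.
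\end{proof}

\subsection{The proposal graph}

\begin{myclaim}\label{cl:q}
For all $k\ge n^{3\kappa}$ we have $\Pr[q\ge k]\le n^{-\Omega(k)}$.
\end{myclaim}

\begin{proof}
Fix $i\le\ell$ and put $a=t_i$ and $b=t_{2\ell+1-i}$. Then $a\le b\le1$ and $ab=L^3/n$.

The set $\mu_i$ is stable. As in the first phase of Irving's algorithm, it is also ordered. To see this, suppose that some vertex $u$ both proposes to and rejects the same vertex $v$, and consider the earliest moment by which this has happened. Since $\xi_{uv}\le a\le b$, the vertex $u$ rejected $v$ because of a proposal from a better vertex~$v'$. Before proposing to $v$, the vertex $u$ was rejected by~$v'$. So $v'$ had both proposed to and rejected $u$ at an earlier moment, a contradiction. If $(u,v)\in\mu_i$ and $y_v<x_v$, then $u$ has proposed to $v$ and rejected it, which we have just excluded. Hence $\mu_i$ is a configuration of type~I.

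Suppose that $\mathcal A_1$ does not occur and that $q_i=k\ge n^{2\kappa}$. Let $Q_1$ be the set of the $k$ vertices that are not tails, and $Q_2$ the set of the $k$ vertices that are not heads. Let $X$ consist of $Q_1$ and the tails with $x_u\ge L/(nb)$. Let $Y$ consist of $Q_2$ and the heads with $y_v\ge L/(na)$. At least $n-|X|-|Y|$ arcs have their tail outside $X$ and their head outside $Y$, and these arcs have $x_uy_v<1/(nL)$. As $\mu_i$ is typical, $X$ or $Y$ has more than $(1/2-\eps/4)n$ elements.

Since $L/(na)\le b$ and $L/(nb)\le a$, the rules of the proposal process give
\begin{align}
&\text{no }u\in Q_1\text{ and }v\in Y\text{ satisfy }\xi_{uv}\le a\text{ and }\xi_{vu}<L/(na),\label{eq:idle}\\
&\text{no }u\in X\text{ and }v\in Q_2\text{ satisfy }\xi_{uv}<L/(nb)\text{ and }\xi_{vu}\le b.\notag
\end{align}
In each line, a given host edge satisfies the two inequalities with probability $pL/n$. We treat the case that $Y$ is the large set. The other case is symmetric.

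If $k>\eps n/12$, take a union bound over the at most $4^n$ choices of $Q_1$ and~$Y$. At least $k\eps n/4$ host edges join these sets, so the probability is at most $4^ne^{-\Omega(kpL)}=e^{-\Omega(kpL)}$.

If $k\le\eps n/12$, fix $Q_1$ and $Q_2$ and expose all pairs that avoid $Q_1\cup Q_2$. The arcs of $\mu_i$ that avoid this set form a typical configuration of defect at most $3k$. It has at least $(1-\eps)n/2$ heads with $y_v\ge L/(na)$. For each such configuration on the exposed pairs, at least $k\eps n/2$ unexposed host edges join $Q_1$ to these heads. By~\eqref{eq:idle} and Claim~\ref{cl:count}, the probability is at most $n^{2k}N(3k)e^{-\Omega(kpL)}=e^{-\Omega(kpL)}$.

Together with~\eqref{eq:atypical} and $q_i\le n$, this gives $\Pr[q_i\ge k]\le n^{-\Omega(k)}$ for all $k\ge n^{2\kappa}$. The claim follows because $\ell$ is a constant.
\end{proof}

Call a small set $S$ \emph{dense} if $H[S]$ is connected and $e(S)\ge\max\{2\ell,\ell|S|/2\}$. Let $\sigma$ be the largest total size of a family of disjoint dense sets.

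\begin{myclaim}\label{cl:sigma}
We have $|W|\le\sigma$, and every small set $S$ satisfies $d(S)\ge|S|-\sigma-2q$. Moreover, $\Pr[\sigma\ge k]\le n^{-\Omega(k)}$ for all $k\ge n^{10\kappa}$.
\end{myclaim}

\begin{proof}
Small knots are dense, so $|W|\le\sigma$. A component $S'$ of $H[S]$ that is not dense is a single vertex, or has $e(S')<\ell|S'|/2$, or has $e(S')\le2\ell-1$. In each case $\varphi(S')\ge|S'|/2$. Hence $|S|\le\sigma+2\varphi(S)$, and~\eqref{eq:phi} gives the second statement.

Let $\omega(uv)$ be the number of indices $1\le i\le2\ell$ with $\xi_{uv}\le t_i$ and $\xi_{vu}\le t_{2\ell+1-i}$. This bounds the multiplicity of $uv$ in~$H$. If $\omega(uv)\ge j\ge1$, then $\xi_{uv}\le t_i$ and $\xi_{vu}\le t_{2\ell+2-i-j}$ for some~$i$. Therefore
\[
\Pr[\omega(uv)\ge j]\le2\ell\,n^{2\kappa-1-j\kappa}.
\]
Let $\rho_S$ be the probability that $S$ is dense in the multigraph with multiplicities~$\omega$. Such a set of size $k\ge2$ carries a connected multigraph with exactly $g=\max\{2\ell,\ell k/2\}$ edges. These edges lie on $r$ distinct pairs, where $k-1\le r\le g$. We use $\binom{k^2}{r}\le(2ek)^r$, $kn^{2\kappa-1}\le1$ and $\kappa g=\max\{1,k/4\}$ to get
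\begin{align*}
\sum_{|S|=k}\rho_S&\le\binom nk\sum_{r=k-1}^g\binom{k^2}{r}2^g(2\ell)^rn^{(2\kappa-1)r-\kappa g}\\
&\le e^{O(k)}\Big(\frac nk\Big)^k\big(kn^{2\kappa-1}\big)^{k-1}n^{-\kappa g}\le e^{O(k)}\,n^{1+2\kappa(k-1)-\max\{1,k/4\}}.
\end{align*}
It follows that $\sum_Sn^{\kappa|S|}\rho_S=O(n^{10\kappa})$, the largest bound being the one for $k=4$. The events for disjoint sets are independent, so
\[
\Ex[n^{\kappa\sigma}]\le\prod_S\big(1+n^{\kappa|S|}\rho_S\big)\le\exp(O(n^{10\kappa})).
\]
Markov's inequality completes the proof.
\end{proof}

Claims~\ref{cl:q} and~\ref{cl:sigma} imply
\begin{equation}\label{eq:h}
\Pr[h\ge k]\le n^{-\Omega(k)}\qquad\text{for all }k\ge n^{11\kappa}.
\end{equation}

\subsection{Passing the tests}

\begin{myclaim}\label{cl:z}
For every integer $j$ with $1\le j\le n^{12\kappa}$ we have $\Pr[z\ge3j-2]\le n^{-j/2}$.
\end{myclaim}

\begin{proof}
Give short edges cost $2$ and other links cost~$1$. If $z\ge3j-2$, we build a graph $J$ in $j$ steps. In each step we take an entangled edge $e$ that is not yet in $J$, and add a triangle or a three-edge path that shows it to be entangled.

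In every step, the cost of $J$ grows by more than its number of vertices. For a path, the second short edge pays for its new ends, if it has any. The edge $e$ costs $2$, and if both of its ends are new, then so is the connecting link. For a triangle, either at most one vertex is new, or all three edges are new and cost at least~$4$.

So $J$ has at most $4j$ vertices and at most $3j$ edges, and its cost lies between $|V(J)|+j$ and $6j$. There are at most $(16j^2)^{3j}$ such graphs with costs, up to isomorphism. A pair is a link with probability at most $2\tau$ and short with probability at most $\tau^2$. Hence the expected number of copies of each graph is at most $n^{-j}(2n\tau)^{6j}$. The total is at most $(2^{18}n^{156\kappa-1})^j\le n^{-j/2}$.
\end{proof}

\begin{myclaim}\label{cl:pass}
All four tests are passed with probability $1-\exp(-\Omega(n^{12\kappa}))$.
\end{myclaim}

\begin{proof}
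By Claim~\ref{cl:sigma}, the first test is passed if $q$ and $\sigma$ are at most $n^{12\kappa}/3$. Claims~\ref{cl:q} and~\ref{cl:sigma} bound the probability that this fails. The fourth test is covered by Claim~\ref{cl:z}.

Consider the second test. If $ab<1/n$, then $T^{a,b}$ has at most $n^{0.95}$ ones in expectation, and Chernoff's bound gives failure probability $\exp(-\Omega(n^{0.95}))$. If $ab>1/n$, write $T^{a,b}-pab\,\hat T=\sum_eZ_e$ with one summand for each host edge. The summands are independent and centered and have norm at most~$1$. Both $\sum_e\Ex[Z_eZ_e^\top]$ and $\sum_e\Ex[Z_e^\top Z_e]$ are diagonal with entries at most $\nu=npab$. The matrix Bernstein inequality~\cite[Theorem 1.6]{Tro12} states that then
\[
\Pr\Big[\big\|\textstyle\sum_eZ_e\big\|\ge\lambda\Big]\le2n\exp\big(-\lambda^2/(2\nu+2\lambda/3)\big).
\]
For $\lambda=pab\,n^{0.99}/2$, this is $\exp(-\Omega(pn^{0.03}))$.

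For the third test, fix $v$ and expose all pairs that avoid it. By~\eqref{eq:atypical} we may restrict attention to typical configurations. By~\eqref{eq:star}, failure at $v$ implies $\df(G_v)\le2s$ or $\df(G'_v)\le18s$.

Take an internally stable matching of $G_v$ of defect at most $2s$. Every covered vertex $u$ with $\xi_{uv}\le\tau$ has $\theta_u\le\tau$, so no deleted edge between covered vertices blocks. Orienting the matching in both directions therefore gives a configuration of type I that avoids $v$ and has defect at most $2s+1$. By~\eqref{eq:xy}, it has $\bar x=\bar y>(nL)^{-1/2}>\tau$. By (N), it determines at least $\eps n/2$ host neighbors $u$ of $v$ that must have $\xi_{uv}>\tau$.

Next take an internally stable matching of $G'_v$ of defect at most $18s$. Every covered vertex $u$ with $\xi_{vu}\le\tau$ is a plus end, so again no deleted edge between covered vertices blocks. We obtain a configuration of type II that avoids $v$ and has defect at most $18s+1$. By (N), it determines at least $\eps n/2$ host neighbors $u$ of $v$ that must have $\xi_{vu}>\tau$.

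In both cases, for a given configuration, the unexposed pairs meet these requirements with probability $e^{-\Omega(pn\tau)}$. By Claim~\ref{cl:count}, the union over all $v$ and all typical configurations has probability at most $n^{O(s)}\exp(-\Omega(pn^{14\kappa}))\le\exp(-n^{13\kappa})$.
\end{proof}

\subsection{Correctness and running time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:proofs}, on every instance the formulas for $\mathcal F$ describe exactly the popular matchings. So Algorithm~\ref{alg:main} is correct. By Claim~\ref{cl:frame}, each formula fixes the set of uncovered vertices and accepts forced and forbidden edges. Inspecting all formulas therefore solves the other three problems as well.

Generating the scores takes expected polynomial time, so by Markov's inequality this step satisfies a bound of the required form. For $n<n_0$ the other steps take constant time. For $n\ge n_0$, let $\mathcal B$ be the event that some test fails. There is a constant $c_1$ such that the other steps take time at most $n^{c_1}\Theta$, where $\Theta=n^{c_1h}$ on $\mathcal B$ and $\Theta=n^{c_1z}$ otherwise.

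Let $\eta>0$ be a sufficiently small constant. Claim~\ref{cl:z} gives $\Pr[z\ge k]\le n^{-k/6}$ for integers $k\le n^{12\kappa}$. Hence the complement of $\mathcal B$ contributes $O(1)$ to $\Ex[\Theta^\eta]$. By~\eqref{eq:h}, we have $\Ex[n^{2c_1\eta h}]\le\exp(O(n^{11\kappa}\log n))$. By the Cauchy--Schwarz inequality and Claim~\ref{cl:pass}, the event $\mathcal B$ contributes at most
\[
\exp\big(O(n^{11\kappa}\log n)-\Omega(n^{12\kappa})\big)=O(1).
\]
So $\Ex[\Theta^\eta]=O(1)$. By Markov's inequality, $\Theta=O(\delta^{-1/\eta})$ with probability at least $1-\delta/2$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The second statement follows from Claims~\ref{cl:third} and~\ref{cl:pass}, since $12\kappa=0.012$. By Claims~\ref{cl:z} and~\ref{cl:pass}, with probability $1-O(n^{-1/2})$ all tests are passed and $z=0$. By Claim~\ref{cl:fourth}, every popular matching that is not stable then has a witness with $C=\emptyset$. Such a witness gives a perfect stable matching of $G'$, so the matching is strongly dominant.
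\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

On graphs of minimum degree at least $(1/2+\eps)n$, the hardness of the popular roommates problem comes only from rare preference profiles, whatever the parity of~$n$. Our proof uses the degree bound to ensure that every vertex has many neighbors in every set of about $n/2$ vertices. We do not know whether the bound is necessary. Is the problem polynomial on average on every graph, or is there a family of graphs on which it stays hard under random preferences? Sparse Erd\H{o}s--R\'enyi graphs are a natural next case.

It is also open whether Theorem~\ref{thm:main} can be strengthened to polynomial expected time. Finally, our algorithm describes all popular matchings by 2-CNF formulas but does not list them. A polynomial bound on their expected number in $\mathcal R(\hat G,p)$ would make listing them, and hence minimizing arbitrary edge costs, polynomial on average as well.

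\end{document}
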